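# THE SHARP PENALTY EXPONENT FOR GENERICALLY PERTURBED LINEAR OPTIMIZATION PROBLEMS WITH MONOTONE VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study exact penalization of a variational inequality constraint that is monotone but not strongly monotone. The data are continuous, the sets are compact, and the objective is $f(x)+\langle c,y\rangle$, where $y$ solves the variational inequality. For almost every $c$ and almost every right-hand side, the $2/3$ power of the residual is an exact penalty. Under Gaussian perturbations the penalty parameter has a tail bound that depends on the problem only through the dimension and the range of $y$. The exponent is sharp. For every penalty of smaller order we construct a bilevel problem, with a convex lower level and an irregular upper level set, in which exactness and the Kuhn-Tucker conditions of Ye and Ye fail for a set of perturbations of positive measure. A uniform tail bound with a larger exponent fails already for linear bilevel problems in five variables with unrestricted coefficients.

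## 1. Introduction.

We consider the following family of *optimization problems with variational inequality constraints*, indexed by $v,c\in R^m$:

$$(P_{v,c})\qquad \text{minimize } f(x)+\langle c,y\rangle\quad\text{subject to }(x,y)\in\Sigma(v),$$

$$\Sigma(v):=\{(x,y)\in\Omega_1\times\Omega_2:\ v\in-F(x,y)+N(y,\Omega_2)\}.$$

Here $N(y,\Omega_2)$ is the normal cone to $\Omega_2$ at $y$. Our basic assumption is:

**(H)** $\Omega_1\subset R^n$ and $\Omega_2\subset R^m$ are nonempty and compact, $\Omega_2$ is convex, $f$ and $F$ are continuous, and $-F(x,\cdot)$ is monotone on $\Omega_2$ for each $x\in\Omega_1$.

When $F=-\nabla_yg$ with $g$ convex in $y$, this is a *bilevel programming problem* whose lower level minimizes $g(x,y)-\langle v,y\rangle$ over $\Omega_2$.

Call $\omega:[0,\infty)\to[0,\infty)$ a *gauge* if it is nondecreasing and vanishes exactly at $0$. The penalized problem with gauge $\omega$ and parameter $r$ is

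$$(P^{\,r\omega}_{v,c})\qquad \text{minimize } f(x)+\langle c,y\rangle+r\omega(\|w\|)\quad\text{subject to }(x,y)\in\Sigma(v+w),\ w\in R^m.$$

The penalty is *exact* if every solution of $(P_{v,c})$, together with $w=0$, solves this problem.

Let $f$ and $F$ be $C^1$. Ye and Ye (1997, Lemma 3.1 and Theorem 3.2) showed that the penalty $\omega(\rho)=\rho$ is locally exact at a solution $(\bar x,\bar y)$ where $\Sigma$ is pseudo upper-Lipschitz continuous, a property now called calmness. They deduced that some $\eta\in R^m$ satisfies

$$0\in\nabla f(\bar x)-\nabla_xF(\bar x,\bar y)^\top\eta+N(\bar x,\Omega_1),\tag{1}$$

$$0\in c-\nabla_yF(\bar x,\bar y)^\top\eta+D^*N_{\Omega_2}(\bar y,F(\bar x,\bar y)+v)(\eta),\tag{2}$$

where $N$ is the limiting normal cone and $D^*$ the Mordukhovich coderivative. By part (b) of their theorem, it suffices that $-F$ be strongly monotone in $y$, uniformly in $x$. This requires no regularity of $\Omega_1$ or of the boundary of $\Omega_2$. We ask how much survives under monotonicity alone, if a null set of parameters $(v,c)$ may be discarded.

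Earlier results rely on other kinds of structure. Ye, Zhu and Zhu (1997) obtain exact penalties from uniform parametric error bounds. Luo, Pang, Ralph and Wu (1996) use subanalyticity, and their exponent depends on the data. Clarke (1983, §6.4) proves calmness for almost every right-hand side of a system of inequalities, where the value function is monotone in every coordinate. Theorems of Sard type give generic constraint qualifications for sufficiently smooth complementarity constraints (Scholtes and Stöhr 2001) and for semialgebraic problems (Ioffe 2008, Drusvyatskiy, Ioffe and Lewis 2016), but they do not bound the penalty parameter. For linear bilevel problems, Beck, Bienstock, Schmidt and Thürauf (2023) bound the effect of a small residual linearly, with constants that depend on the encoding length of the data.

In this paper we prove that a gauge $\omega$ gives an exact penalty for almost every $(v,c)$, in every problem satisfying (H), if and only if

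$$\liminf_{\rho\downarrow0}\ \omega(\rho)/\rho^{2/3}>0.\tag{3}$$

Sufficiency comes with an explicit tail bound for the penalty parameter that does not involve $n$, $\Omega_1$, $f$ or $F$. For necessity we construct a bilevel problem with $m=3$, $f$ linear, $g\in C^2$ and an irregular set $\Omega_1$. In this problem (1)–(2) also fail for a set of $(v,c)$ of positive measure. When $m\le2$ and $f,F$ are $C^1$, they hold at some solution for almost every $(v,c)$. We know of no earlier penalty exponent valid for the whole class (H).

The key observation is that the value function is concave in $c$ and nondecreasing when $v$ moves in the direction $c$. It is therefore a supersolution for the operator of Kolmogorov (1934). The exponent $2/3$ is familiar from the regularity theory of that operator (see Lunardi 1997, Bouchut 2002). Heuristically, changing $c$ by $\delta$ costs $\delta^2$ on average, and so does moving $v$ a distance $\delta^2$ along $c$. Together these moves displace $v$ sideways by $\delta^3$.

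Section 2 relates the value function to Kolmogorov's operator. Section 3 proves the characterization (3) and the results on (1)–(2). Section 4 gives a lower bound for linear bilevel problems and shows that linearity of the objective in $y$ is needed.

## 2. Preliminaries.

We write $B$ for the closed Euclidean unit ball. Normal cones and coderivatives are as in Ye and Ye (1997, §2). Assume (H). For each $x\in\Omega_1$ and each $v$, the set of $y$ with $(x,y)\in\Sigma(v)$ is nonempty and convex (Facchinei and Pang 2003, Corollary 2.2.5 and Theorem 2.3.5).

**DEFINITION 2.1.** Let $U(v,c)$ be the optimal value of $(P_{v,c})$. The least exact penalty parameter for a gauge $\omega$ is

$$r_\omega(v,c):=\sup_{w\ne0}\frac{\max\{U(v,c)-U(v+w,c),0\}}{\omega(\|w\|)}\in[0,\infty].$$

We write $r_{2/3}$ when $\omega(\rho)=\rho^{2/3}$.

**PROPOSITION 2.1.** *Let $\Omega_2\subset DB$. Then $U$ is lower semicontinuous, and*

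(a) $|U(v,c)-\min_{\Omega_1}f|\le D\|c\|$;

(b) *$U(v,\cdot)$ is concave;*

(c) *$U(v-sc,c)\le U(v,c)$ for all $s>0$.*

PROOF. Lower semicontinuity holds because $\Sigma$ has a closed graph and values in a fixed compact set. Part (a) holds because the variational inequality is solvable for each $x$. Part (b) holds because $U(v,\cdot)$ is a minimum of affine functions.

For (c), let $(x,y)$ solve $(P_{v,c})$ and choose $y'$ with $(x,y')\in\Sigma(v-sc)$. Monotonicity of $-F(x,\cdot)+N(\cdot,\Omega_2)$ gives $\langle-sc,y'-y\rangle\ge0$. Hence $\langle c,y'\rangle\le\langle c,y\rangle$. □

The next statement is the penalty argument of Ye and Ye (1997, proof of Theorem 3.1).

**PROPOSITION 2.2.** *Let $f$ and $F$ be $C^1$ and let $\omega(\rho)=\rho$. If $(\bar x,\bar y,0)$ is a local solution of $(P^{\,r\omega}_{v,c})$, then (1)–(2) hold for some $\eta\in rB$.*

PROOF. The point $(\bar x,\bar y,F(\bar x,\bar y)+v)$ locally minimizes $f(x)+\langle c,y\rangle+r\|\xi-v-F(x,y)\|$ over $(x,y,\xi)\in\Omega_1\times\operatorname{gph}N_{\Omega_2}$. The necessary condition for minimizing a Lipschitz function on a closed set gives (1)–(2). □

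**DEFINITION 2.2.** Fix $\kappa>0$ and a standard Brownian motion $W$ in $R^m$. For Borel functions $\varphi$ of polynomial growth, the Kolmogorov semigroup is

$$P_t\varphi(v,c):=\mathbb E\,\varphi\Big(v-tc-\sqrt\kappa\int_0^tW_s\,ds,\ \ c+\sqrt\kappa\,W_t\Big).$$

Its generator is $\frac\kappa2\Delta_c-\langle c,\nabla_v\rangle$. In each coordinate, $\int_0^tW_s\,ds$ and $W_t$ have variances $t^3/3$ and $t$, and covariance $t^2/2$.

**PROPOSITION 2.3.** *For every $t>0$ one has $P_tU\le U$ everywhere.*

PROOF. Let $\xi$ and $\zeta$ be independent centered Gaussian vectors with covariances $\frac14\kappa tI$ and $\frac34\kappa tI$. Comparing covariances shows that $(t\xi+t\zeta/3,\ \xi+\zeta)$ has the law of $\sqrt\kappa\,(\int_0^tW_s\,ds,\ W_t)$. Use (c) and (b) of Proposition 2.1 alternately, the latter through Jensen's inequality:

$$\begin{aligned}P_tU(v,c)&=\mathbb E\,U\big(v-\tfrac{2t}3(c+\xi)-\tfrac t3(c+\xi+\zeta),\ c+\xi+\zeta\big)\\&\le\mathbb E\,U\big(v-\tfrac{2t}3(c+\xi),\ c+\xi+\zeta\big)\\&\le\mathbb E\,U\big(v-\tfrac{2t}3(c+\xi),\ c+\xi\big)\le\mathbb E\,U(v,c+\xi)\le U(v,c).\qquad\square\end{aligned}$$

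The following estimate is a discrete version of a standard semigroup argument (cf. Lunardi 1997).

**PROPOSITION 2.4.** *Let $V$ be a Borel function with $|V(v,c)|\le C(1+\|c\|^2)$. Suppose that $0\le V-P_\tau V\le\lambda\tau$ for some $\lambda,\tau>0$. Then*

$$|V(v+w,c)-V(v,c)|\le7\lambda\kappa^{-1/3}\|w\|^{2/3}\qquad\text{whenever }\|w\|^2\ge\kappa\tau^3.$$

PROOF. Put $\theta:=(\|w\|^2/\kappa)^{1/3}\ge\tau$. Given $W_t$, the vector $\sqrt\kappa\int_0^tW_s\,ds$ is Gaussian with covariance $\frac1{12}\kappa t^3I$. Translating this law by $w$ changes the measure of any set by at most $\sqrt{6/\pi}\,(\theta/t)^{3/2}$. Consequently, if each $\varphi(\cdot,c')$ takes values in an interval of length $\ell(c')$, then

$$|P_t\varphi(v+w,c)-P_t\varphi(v,c)|\le1.4\,(\theta/t)^{3/2}\,\mathbb E\,\ell(c+\sqrt\kappa W_t).\tag{4}$$

By the semigroup property, $0\le V-P_tV\le\lambda t$ for every positive multiple $t$ of $\tau$. Choose such a multiple $t_0\in[\theta,2\theta]$, put $t_j=2^jt_0$, and write

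$$V=(V-P_{t_0}V)+\sum_{j<J}P_{t_j}(V-P_{t_j}V)+P_{t_J}V.$$

Compare the values at $(v+w,c)$ and $(v,c)$. The first term changes by at most $2\lambda\theta$. By (4), the $j$th summand changes by at most $1.4\lambda\theta\,2^{-j/2}$, and the last term by $O(t_J^{-1/2})$. Letting $J\to\infty$ gives a total of less than $7\lambda\theta$. □

## 3. Exact penalization and necessary optimality conditions.

We begin with the upper bound. Its probabilistic form follows the smoothed analysis of Spielman and Teng (2004).

**THEOREM 3.1.** *Assume (H) and $\Omega_2\subset DB$ with $D>0$. Let $v$ and $c$ be independent Gaussian vectors with means $\bar v,\bar c$ and covariance $\sigma^2I$, $\sigma>0$. Put $K:=(\|\bar c\|^2+m\sigma^2)^{1/2}$. Then for every $r>0$,*

$$\operatorname{Prob}\{r_{2/3}(v,c)>r\}\le\frac{14\,D\,m^{1/6}K^{5/3}}{\sigma^{4/3}\,r}.\tag{5}$$

*In particular, $r_{2/3}(v,c)<\infty$ for Lebesgue almost every $(v,c)$.*

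PROOF. We construct a Hölder minorant of $U$ that agrees with $U$ on a large set. It solves a discrete obstacle problem, a classical device in optimal stopping and in proofs of maximal inequalities.

Replacing $U$ by $(U-\min_{\Omega_1}f)/D$, we may assume that $D=1$ and $|U(v,c)|\le\|c\|$. Put

$$\kappa:=K\sigma/\sqrt m,\qquad\lambda:=r\kappa^{1/3}/7,\qquad\psi(c):=\tfrac12\big(K+\|c\|^2/K\big)\ge\|c\|.$$

The right side of (5) equals $2K^2/(\sigma\lambda)$. We may therefore assume $\lambda>2K^2/\sigma$, which implies $\lambda\ge\kappa m/(2K)$.

Fix $\tau>0$ and define

$$V_0:=U,\qquad V_{k+1}:=\min\{U,\ \lambda\tau+P_\tau V_k\}.$$

We have $P_\tau U\le U$ and $P_\tau\psi=\psi+\kappa m\tau/(2K)\le\psi+\lambda\tau$. Induction then gives

$$-\psi\le V_{k+1}\le V_k\le U,\qquad P_\tau V_k\le V_k.$$

By dominated convergence, $V:=\lim V_k$ satisfies $V=\min\{U,\lambda\tau+P_\tau V\}$ and $P_\tau V\le V$. Thus $|V|\le\psi$ and

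$$0\le V-P_\tau V\le\lambda\tau,\qquad V-P_\tau V=\lambda\tau\ \text{ on }\{V<U\}.\tag{6}$$

Let $E_\tau$ be the set of $(v,c)$ such that $U(v+w,c)<U(v,c)-r\|w\|^{2/3}$ for some $w$ with $\|w\|^2\ge\kappa\tau^3$. It is a Borel set, since the minimum of $U(v+w,c)+r\|w\|^{2/3}$ over these $w$ is lower semicontinuous. If $V(v,c)=U(v,c)$, Proposition 2.4 gives, for all these $w$,

$$U(v+w,c)\ge V(v+w,c)\ge U(v,c)-r\|w\|^{2/3}.$$

Hence $E_\tau\subset\{V<U\}$.

Let $\pi_0$ be the density of $(v,c)$, and let $\pi_\tau$ be the density at time $\tau$ of the process in Definition 2.2 started from $\pi_0$. By (6),

$$\lambda\operatorname{Prob}(E_\tau)\le\frac1\tau\int(V-P_\tau V)\pi_0=\frac1\tau\int V(\pi_0-\pi_\tau)\le\int\psi\,\frac{|\pi_\tau-\pi_0|}\tau.$$

The density $\pi_\tau$ is a nondegenerate Gaussian whose mean and covariance are polynomials in $\tau$. So, as $\tau\downarrow0$, the quotient $(\pi_\tau-\pi_0)/\tau$ is dominated by a Gaussian function and converges to

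$$\tfrac\kappa2\Delta_c\pi_0+\langle c,\nabla_v\pi_0\rangle=H\pi_0,\qquad H:=\frac{\kappa(\|c-\bar c\|^2-m\sigma^2)}{2\sigma^4}-\frac{\langle c,v-\bar v\rangle}{\sigma^2}.$$

Meanwhile $E_\tau$ increases to $\{r_{2/3}>r\}$. Therefore $\lambda\operatorname{Prob}\{r_{2/3}>r\}\le\mathbb E\,\psi|H|$.

The two terms of $H$ are centered and uncorrelated, so

$$\mathbb E H^2=\frac{\kappa^2m}{2\sigma^4}+\frac{K^2}{\sigma^2}=\frac{3K^2}{2\sigma^2}.$$

Since $\mathbb E\|c\|^4\le3K^4$, we also have $(\mathbb E\psi^2)^{1/2}\le\frac12(1+\sqrt3)K$. The Cauchy-Schwarz inequality gives $\mathbb E\,\psi|H|\le2K^2/\sigma$, which proves (5). □

Compactness can be dropped in a local statement. This covers complementarity constraints, where $\Omega_2=R^m_+$.

**COROLLARY 3.1.** *Assume (H) with "closed" in place of "compact", and let $\omega(\rho)=\rho^{2/3}$. For almost every $(v,c)$, each local solution $(\bar x,\bar y)$ of $(P_{v,c})$ yields a local solution $(\bar x,\bar y,0)$ of $(P^{\,r\omega}_{v,c})$ for some $r$.*

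PROOF. Consider the pairs of closed balls $B_1,B_2$ with rational centers and radii that meet $\Omega_1,\Omega_2$ respectively. The *truncated problem* is obtained by replacing $\Omega_i$ with $\Omega_i\cap B_i$. For each pair, discard the null set given by Theorem 3.1 for the truncated problem. Also discard the $(v,c)$ at which

$$\min\{f(x)+\langle c,y\rangle:(x,y)\in\Sigma(v)\cap(B_1\times B_2)\}$$

is finite but not differentiable in $c$. This is a null set, by concavity and Fubini's theorem. For the remaining $(v,c)$, all minimizers have the same component $y$, namely the gradient in $c$.

Choose $B_1\times B_2$ with $(\bar x,\bar y)$ in its interior, such that $(\bar x,\bar y)$ is one of these minimizers. The original and truncated variational inequalities have the same solutions in $\operatorname{int}B_2$.

Suppose that $y$ lies on the boundary of $B_2$ and solves the truncated inequality at $\bar x$. By convexity of the solution set, so does $(y+\bar y)/2\in\operatorname{int}B_2$. Uniqueness of the component $\bar y$ then gives $\langle c,y\rangle>\langle c,\bar y\rangle$.

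By compactness, we can now shrink $B_1$ so that every feasible point of the truncated problem with $y$ on the boundary of $B_2$ is worse than $(\bar x,\bar y)$. Then $(\bar x,\bar y)$ solves the truncated problem, for which the penalty is exact. Finally, every point of $\Sigma(v+w)\cap(B_1\times B_2)$ is feasible for the truncated problem with right-hand side $v+w$. □

We now show that the exponent cannot be improved.

**THEOREM 3.2.** *Let $\omega$ be a gauge that violates (3), and let $0<\varepsilon<1$. There is a problem satisfying (H) with $n=6$, $m=3$, $f$ linear and $F=-\nabla_yg$, where $g$ is $C^2$ and convex in $y$, and there is a Borel set $\Gamma\subset(0,1)^3\times(0,1)^2$ of measure at least $1-\varepsilon$, with the following properties. If $(v,p)\in\Gamma$, $\gamma\ge1$ and $c=\gamma(p,1)$, then:*

(a) *$(P_{v,c})$ has a unique solution $(\bar x,\bar y)$;*

(b) *$(\bar x,\bar y,0)$ is not a local solution of $(P^{\,r\omega}_{v,c})$ for any $r$;*

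(c) *no $\eta$ satisfies (1).*

We describe the construction and prove two lemmas before proving the theorem. The upper level variable is $x=(u,q,t)\in R^3\times R^2\times R$, and $f(x):=t$.

*The upper level set.* We superpose sawtooth functions of $u$ whose ridges are almost parallel to $(q,1)$. Put $\varepsilon_j:=2^{-j}\varepsilon/13$ and $\operatorname{saw}(\tau):=\operatorname{dist}(\tau,\mathbb Z)$. Let $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$. Start with $O_0:=(0,1)^5$.

Suppose that we have an open set $O_{j-1}$ and functions $R_1,\dots,R_{j-1}$ of $(u,q)$ whose sum is $\Lambda_{j-1}$-Lipschitz in $u$ for every $q$. Choose an open set $A_j$ with compact closure in $O_{j-1}$ such that $O_{j-1}\setminus A_j$ has measure at most $\varepsilon_j$. Choose a smooth $\chi_j:R^5\to[0,1]$, compactly supported in $O_{j-1}$ and equal to $1$ near $\operatorname{cl}A_j$. For $b_j>0$ put

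$$\delta_j:=4b_j/\varepsilon_j,\qquad a_j:=\varepsilon_j^2b_j^2,\qquad\rho_j:=4b_j^3,\qquad\text{so that }a_j\delta_j/\rho_j=\varepsilon_j.$$

Fix $b_j$ such that $\chi_j=1$ within distance $4b_j$ of $A_j$ and

$$\delta_j\le1,\qquad a_j\max\|\nabla\chi_j\|\le1,\qquad a_j/\rho_j\ge2(\Lambda_{j-1}+j+1),\qquad\varepsilon_ja_j\ge2j\,\omega(\rho_j).\tag{7}$$

All requirements but the last hold for every small $b_j$. The last holds for some arbitrarily small $b_j$, because $a_j=\varepsilon_j^2(\rho_j/4)^{2/3}$ and (3) fails.

Let $[q]^j$ be a point of $\delta_j\mathbb Z^2$ nearest to $q$, and set

$$Q_j(\theta):=\{q:\|q-[q]^j\|_\infty<(\tfrac12-\theta)\delta_j\},\qquad\phi_j(u,q):=\big(u_{i(j)}-[q]^j_{i(j)}u_3\big)/\rho_j.$$

Define $R_j:=a_j\chi_j\operatorname{saw}(\phi_j)$ when $q\in Q_j(0)$, and $R_j:=0$ otherwise. This function is Lipschitz in $u$, uniformly in $q$. Complete the step with the open set

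$$O_j:=\{(u,q)\in A_j:\ q\in Q_j(\varepsilon_j),\ \ \varepsilon_j<\operatorname{saw}(\phi_j(u,q))<\tfrac12\}.$$

The condition on $q$ removes measure at most $8\varepsilon_j$ from the unit cube, and the condition on $\phi_j$ at most $4\varepsilon_j$. Hence $\Gamma:=\bigcap_jO_j$ has measure at least $1-13\sum\varepsilon_j=1-\varepsilon$. Put

$$T(u,q):=u_3+\sum_{j\ge1}R_j(u,q),\qquad\Omega_1:=\{(u,q,t):(u,q)\in[0,1]^5,\ T(u,q)\le t\le3\}.$$

The series converges uniformly. So $T$ is lower semicontinuous, is continuous in $u$, and satisfies $0\le T\le2$ on $[0,1]^5$. In particular $\Omega_1$ is compact.

*The lower level problem.* Write $y=(y',y_3)\in R^2\times R$ and put

$$\beta(y):=y_3-\tfrac12\|y'\|^2,\qquad\Omega_2:=\{y:\beta(y)\ge0,\ y_3\le10\},\qquad z(q,y):=\tfrac12\|y'+q\|^2-\beta(y).$$

Let $G:R\to R$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $G''(\tau)=\sum_j\varepsilon_j\min\{1,\tau/b_j^2\}$ for $\tau\ge0$. It is convex and nondecreasing, $G'>0$ on $(0,\infty)$, and

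$$G'(b_j^2)\ge\varepsilon_jb_j^2/2.\tag{8}$$

Set $g(x,y):=\langle u,y\rangle+G(z(q,y))$. Since $z$ is convex in $y$, so is $g$, and (H) holds.

**LEMMA 3.1.** *Let $j\ge1$ and $(u,q)\in O_j$.*

(i) *There is $\tilde u$ with $0<\|\tilde u-u\|\le\rho_j$ and*

$$T(u,q)-T(\tilde u,q)\ge j\max\{\|\tilde u-u\|,\ \omega(\rho_j)\}.$$

(ii) *There are points $\tilde u\ne u$ arbitrarily near $u$ with $T(u,q)-T(\tilde u,q)\ge j\|\tilde u-u\|$.*

PROOF. (i) Let $\theta:=\operatorname{saw}(\phi_j(u,q))>\varepsilon_j$. Obtain $\tilde u$ by changing $u_{i(j)}$ by $\pm\theta\rho_j$, so that $\phi_j$ becomes an integer. Then $R_j$ falls from $a_j\theta$ to $0$. The later terms are nonnegative and vanish at $(\tilde u,q)\notin O_j$, so they do not increase. The earlier terms increase in total by at most $\Lambda_{j-1}\theta\rho_j\le a_j\theta/2$. Thus $T$ falls by at least $a_j\theta/2$, and (7) gives (i).

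(ii) If $(u,q)\in\Gamma$, apply (i) with large indices. Otherwise let $l\ge j$ be the largest index with $(u,q)\in O_l$. Every $R_k$ with $k\ge l+2$ vanishes outside $\operatorname{supp}\chi_{l+2}$, a compact subset of $O_{l+1}$. So these terms all vanish on one neighborhood of $(u,q)$.

Now vary only $u_{i(l)}$. Locally, $R_l$ is affine with slope $\pm a_l/\rho_l$. The sum of the earlier terms is $\Lambda_{l-1}$-Lipschitz. The term $R_{l+1}$ is $1$-Lipschitz by (7), because $\phi_{l+1}$ does not depend on $u_{i(l)}$. Hence in one direction $T$ decreases at a rate of at least $a_l/\rho_l-\Lambda_{l-1}-1\ge j$. □

**LEMMA 3.2.** *Let $(v,p)\in\Gamma$, $\gamma\ge1$ and $c=\gamma(p,1)$. The unique solution of $(P_{v,c})$ is*

$$\bar x=(v,p,T(v,p)),\qquad\bar y=(-p,\tfrac12\|p\|^2).$$

PROOF. Put $h(y):=\beta(y)+\frac12\|y'+p\|^2$. Up to an additive constant, the objective is $t+\gamma h(y)$. The point $(\bar x,\bar y)$ is feasible because $\nabla_yg(\bar x,\bar y)=v$, and its value is $T(v,p)\le2$.

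Let $(x,y)$ be any feasible point, with $x=(u,q,t)$. If $y_3=10$, then $h(y)\ge10-\sqrt{40}>2$, so $(x,y)$ is worse than $(\bar x,\bar y)$. Otherwise, with $z=z(q,y)$, there is $\mu\ge0$ such that

$$v=u+G'(z)(2y'+q,-1)+\mu(y',-1).$$

Setting $s:=G'(z)+\mu$ and $\xi:=(2G'(z)+\mu)(y'+q)$, we obtain

$$u=v+s(q,1)-(\xi,0),\qquad\|\xi\|\le2s\|y'+q\|.\tag{9}$$

Let $\Theta:=s+h(y)$. We claim that for every $j$,

$$R_j(v,p)-R_j(u,q)\le2\varepsilon_j\Theta.\tag{10}$$

*Case 1: $\Theta\ge\varepsilon_jb_j^2/2$.* The left side of (10) is at most $a_j/2\le\varepsilon_j\Theta$.

*Case 2: $\Theta<\varepsilon_jb_j^2/2$.* Since $G'(z)\le\Theta$, (8) gives $z<b_j^2$. Since $h(y)\le b_j^2/2$, we have $\|y'+p\|\le b_j$ and $\|y'+q\|^2=2(z+\beta(y))\le4b_j^2$. Hence

$$\|q-p\|\le3b_j<\varepsilon_j\delta_j.$$

As $p\in Q_j(\varepsilon_j)$, it follows that $q\in Q_j(0)$ and $[q]^j=[p]^j$.

By (9), $\|\xi\|\le4sb_j\le s\delta_j$ and $\|u-v\|\le3s\le b_j$. Therefore $\chi_j(u,q)=\chi_j(v,p)=1$. With $i=i(j)$, (9) also gives

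$$|\phi_j(u,q)-\phi_j(v,p)|=\big|s(q_i-[q]^j_i)-\xi_i\big|/\rho_j\le2s\delta_j/\rho_j.$$

Multiplying by $a_j$ bounds the left side of (10) by $2\varepsilon_js$. This proves the claim.

Now sum (10) over $j$, and use $u_3=v_3+s$ and $2\sum\varepsilon_j\le\frac12$. We get

$$t+\gamma h(y)\ge T(u,q)+h(y)\ge T(v,p)+\Theta/2.$$

So $(\bar x,\bar y)$ is optimal. At any solution we must have $\Theta=0$ and $t=T(u,q)$. Then $y=\bar y$, $u=v$ and $G'(z)=0$. The last equation gives $\frac12\|q-p\|^2=z\le0$, so $q=p$. □

PROOF OF THEOREM 3.2. Part (a) is Lemma 3.2.

For (b), apply Lemma 3.1(i) to $(v,p)\in O_j$ to obtain points $u^j\to v$. Put $x^j:=(u^j,p,T(u^j,p))$ and $w^j:=u^j-v\ne0$. For large $j$ we have $(x^j,\bar y)\in\Sigma(v+w^j)$, and $(x^j,w^j)\to(\bar x,0)$. Moreover $f(x^j)\le f(\bar x)-j\omega(\|w^j\|)$. Taking $j>r$ proves (b).

For (c), let $\zeta=(\zeta_u,\zeta_q,\zeta_t)$ be a proximal normal to $\Omega_1$ at a point $(u,q,t)$ with $(u,q)\in O_j$. By Lemma 3.1(ii), $\Omega_1$ contains points $(\tilde u,q,t-j\|\tilde u-u\|)$ with $\tilde u\ne u$ arbitrarily near $u$. Hence

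$$-j\zeta_t\le\|\zeta_u\|.$$

Each $O_j$ is a neighborhood of $(v,p)$, so every $\zeta\in N(\bar x,\Omega_1)$ satisfies this inequality for all $j$. Thus $\zeta_t\ge0$. But $F$ does not depend on $t$, so (1) would require $\zeta_t=-1$. □

**COROLLARY 3.2.** *A gauge $\omega$ satisfies $r_\omega<\infty$ almost everywhere, for every problem satisfying (H), if and only if (3) holds.*

PROOF. Suppose that (3) holds. Since $U(\cdot,c)$ is bounded, $r_\omega$ is finite wherever $r_{2/3}$ is, so Theorem 3.1 applies. If (3) fails, the pairs $(v,c)$ in Theorem 3.2 form a set of positive measure on which $r_\omega=\infty$. □

**REMARK 3.1.** The inequality $\zeta_t\ge0$ passes to closed convex hulls, so (c) remains true with the Clarke normal cone. Some irregularity in the example is unavoidable. For semialgebraic data, $\Sigma$ is pseudo-Lipschitz around all feasible points for almost every $v$ (Ioffe 2008), and the theorem of Ye and Ye applies. Theorem 3.2 keeps $f$ fixed, and we make no claim about linear perturbations of $f$ in that example.

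The next result shows that $m=3$ is the least dimension in which (a) and (c) can hold together on a set of positive measure.

**PROPOSITION 3.1.** *Assume (H) with $m\le2$ and $f,F\in C^1$, and let $c\ne0$. For almost every $v$, conditions (1)–(2) hold at some solution of $(P_{v,c})$.*

PROOF. The function $\varphi:=U(\cdot,c)$ is bounded, lower semicontinuous and nondecreasing along $c$. By Lebesgue's theorem on monotone functions, for almost every $v$ there is an integer $k\ge1$ with

$$\varphi(v+sc)\ge\varphi(v)-k|s|\qquad\forall s\in R.\tag{11}$$

For $m=1$, Proposition 2.2 finishes the proof.

For $m=2$, choose a unit vector $e\perp c$ and put $\varphi_k(v):=\min_s\{\varphi(v+sc)+2k|s|\}$. A finite function of one variable has an infinite one-sided derivative only on a null set (Saks 1937, Chapter IX, §4). Apply this to each $\varphi_k$ on the lines parallel to $e$. For almost every $v$, with $k$ as in (11), we obtain $L>0$ and sequences $\tau_i^-\uparrow0$, $\tau_i^+\downarrow0$ such that

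$$\varphi_k(v+\tau_i^\pm e)+L|\tau_i^\pm|>\varphi_k(v)=\varphi(v).$$

Minimize $\varphi(v+\tau e+sc)+L|\tau|+2k|s|$ over $[\tau_i^-,\tau_i^+]\times R$. The minimum is at most $\varphi(v)$, so it is attained at an interior point $(\tau_i,s_i)$. The sequence $s_i$ is bounded, and (11) together with lower semicontinuity forces $s_i\to0$.

Thus $v_i:=v+\tau_ie+s_ic\to v$ and $\varphi(v_i)\le\varphi(v)$. Moreover $v_i$ locally minimizes $\varphi+r\|\cdot-v_i\|$, with $r$ independent of $i$. By Proposition 2.2, each solution of $(P_{v_i,c})$ has a multiplier in $rB$. Along a subsequence, these solutions converge to a solution of $(P_{v,c})$ and the multipliers converge. Conditions (1)–(2) pass to the limit because limiting normal cone mappings have closed graphs. □

## 4. Applications to bilevel programming problems.

Let $F=-\nabla_yg$ with $g$ convex in $y$. Call $y\in\Omega_2$ a *$\rho$-stationary response* to $x$ if

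$$\operatorname{dist}\big(v,\ \nabla_yg(x,y)+N(y,\Omega_2)\big)\le\rho.$$

Theorem 3.1 immediately bounds the advantage that the upper level can draw from such responses.

**COROLLARY 4.1.** *Under the assumptions of Theorem 3.1, let $0<\theta<1$. With probability at least $1-\theta$, the following holds for all $\rho>0$ at once. Admitting $\rho$-stationary responses lowers the optimal value by at most*

$$14\,D\,m^{1/6}K^{5/3}\sigma^{-4/3}\theta^{-1}\rho^{2/3}.$$

Now consider linear bilevel problems. By this we mean that $\Omega_1$ and $\Omega_2$ are polytopes, $f$ is linear, and $F$ is affine in $x$ and independent of $y$. Then $\Sigma$ is polyhedral, hence locally upper-Lipschitz (Robinson 1981). As in Ye and Ye (1997, §4), the linear penalty is therefore exact for every $(v,c)$. We show that the exponent in (5) is nevertheless sharp for this class, even if $f$ is perturbed as well. Put

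$$Z:=[0,1]^4\times\{c\in R^4:\ 1\le c_2\le2,\ \ 0\le c_1\le c_2,\ \ 0\le c_3,c_4\le1\}.$$

**THEOREM 4.1.** *Let $M$ be a positive even integer and $\rho:=1/(4M^3)$. There is a linear bilevel problem with $n=1$, $m=4$, $\Omega_1\subset[0,1]$ and $\Omega_2\subset5B$, and there is a set $Z'\subset Z$ with at least one tenth of the measure of $Z$, such that*

$$U(v,c)-\min_{\|w\|\le\rho}U(v+w,c)\ge\tfrac12\rho^{2/3}$$

*for all $(v,c)\in Z'$ and all $f(x)=dx$ with $|d|\le1$.*

PROOF. *Step 1: a finite family of planar lower level problems.* Put $\delta:=1/M$ and $a:=\delta^2/4$, so that $\rho=a\delta$. Let $z_k:=(-k\delta,\ k^2\delta^2/2)$. Consider the integer triples $i=(k,j,l)$ with $k$ even, $0\le k\le M$, $1\le j\le4M^2$ and $0\le l\le4M^3$. Define

$$Y_i:=\operatorname{co}\{z_{k-1},z_k,z_{k+1}\}+\big(\{0\}\times[ja,\,ja+2]\big),\qquad u_i:=(2\rho l,\ ja).$$

Then $Y_i\subset4.5B$ and $\|u_i\|\le3$. For $v,c\in R^2$, let $U_0(v,c)$ be the least value of $\langle c,y\rangle$ over all $i$ and all maximizers $y$ of $\langle v-u_i,\cdot\rangle$ on $Y_i$.

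Call $(v,p)\in[0,1]^2\times[0,1]$ *good* if, for some even $k$, some integer $j$ and some $s\in(0,a)$,

$$|p-k\delta|\le\delta/4,\qquad v_2=ja-s,\qquad\operatorname{dist}(v_1+sk\delta,\ 2\rho\mathbb Z)>\rho/2.$$

The good set has measure $1/8$. Fix a good pair, and put $c:=(p,1)$ and $\mu:=\langle c,z_k\rangle$. Since $\langle c,z_{k'}\rangle=\frac12(p-k'\delta)^2-\frac12p^2$, we have

$$\langle c,z_{k'}\rangle\ge\mu+a\qquad\forall k'\ne k.\tag{12}$$

We claim that $U_0(v,c)\ge\mu+(j+1)a$. Consider an index $i=(k',j',l)$.

If $j'>j$, the bound holds on all of $Y_i$.

If $j'<j$, the second coordinate of $v-u_i$ is positive. The maximizers then lie in the top copy of the triangle, where $\langle c,y\rangle\ge\mu+2\ge\mu+(j+1)a$.

If $j'=j$, the maximizers form a face of the bottom copy. By (12), the bound holds unless $z_k+(0,ja)$ is a vertex of that face. This occurs exactly when $k'=k$ and $\langle v-u_i,z_{k\pm1}-z_k\rangle\le0$, that is, when $k'=k$ and

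$$|v_1+sk\delta-2\rho l|\le s\delta/2.\tag{13}$$

Since $s\delta<\rho$, goodness excludes (13). The claim follows.

On the other hand, changing $v_1$ by at most $\rho$ makes the left side of (13) vanish for an admissible $l$. After this change $U_0$ is at most $\mu+ja$, so it has fallen by at least $a$. By homogeneity, the same is true for $c=\gamma(p,1)$ with $\gamma\ge1$.

*Step 2: a single linear lower level problem.* Number the indices $i=1,\dots,I$. For small $\varepsilon>0$ put

$$\Omega_1:=[0,\varepsilon I],\qquad F(x,y):=(0,\ 0,\ 200x/\varepsilon^2,\ -1/\varepsilon),$$

$$\Omega_2:=\operatorname{co}\bigcup_i\big\{\big(y',\ \varepsilon i,\ \varepsilon(\langle u_i,y'\rangle+100i^2)\big):y'\in Y_i\big\}.$$

The lower level maximizes $\langle v+F(x,y),\cdot\rangle$ over $\Omega_2$, where $F$ does not depend on $y$. Write $v'=(v_1,v_2)$ and $\tilde v:=v'/(1-\varepsilon v_4)$. Suppose that $\|v'\|\le2$ and $v_3,v_4\in[0,1]$. On the $i$th piece of the union, the lower level objective equals

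$$(1-\varepsilon v_4)\langle\tilde v-u_i,y'\rangle+100(2ix/\varepsilon-i^2)+\varepsilon(v_3i+100v_4i^2).$$

For small $\varepsilon$, the first term lies in $[-35,35]$ and the last in $[0,1]$. So for $x=\varepsilon i$, the lower level solutions are exactly the maximizers on the $i$th piece. For arbitrary $x$, every vertex of the optimal face lies in some piece and is a maximizer on it.

The terms $dx$, $c_3y_3$ and $c_4y_4$ of the upper level objective are $O(\varepsilon)$. Hence, for $|d|\le1$ and $c$ as in $Z$,

$$|U(v,c)-U_0(\tilde v,(c_1,c_2))|\le C\varepsilon,$$

where $C$ depends only on $M$.

Let $Z'$ be the set of $(v,c)\in Z$ for which $(\tilde v,c_1/c_2)$ is good. Its relative measure is at least $(1-\varepsilon)^2/8$. On $Z'$, Step 1 shows that changing $v_1$ by at most $\rho$ lowers $U$ by at least $a-2C\varepsilon$. Since $a>\frac12\rho^{2/3}$, a sufficiently small $\varepsilon$ gives all the assertions. □

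**REMARK 4.1.** On $Z'$ we have $r_\omega\ge\rho^{2/3}/(2\omega(\rho))$. If (3) fails, this quantity is unbounded in $M$. For the linear penalty it exceeds $M/2$. Every nondegenerate Gaussian density is bounded below on $Z$, so no tail bound for $r_\omega$ that tends to zero can hold uniformly over these problems. The coefficients of $F$ and the number of vertices of $\Omega_2$ grow with $M$, but the bound (5) depends on neither.

We close by showing that Theorem 3.1 does not extend to objectives that are convex in $y$.

**EXAMPLE 4.1.** Let $m=1$, $\Omega_2=[-1,1]$, $x=(u,t)$ and $g(x,y)=uy$. Let $\Omega_1$ be the graph of a continuous function $T:[0,1]\to[0,\frac14]$, and minimize $t+y^2+cy$. Take $v\in(0,1)$ and $|c|\le\frac12$.

If $u\ne v$, the lower level forces $|y|=1$, and the objective is at least $\frac12$. If $u=v$, every $y\in\Omega_2$ is admissible. So the optimal value is $T(v)-c^2/4$.

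Now let $T$ be a typical Brownian path, affinely rescaled to take values in $[0,\frac14]$. By the law of the iterated logarithm and Fubini's theorem,

$$\liminf_{w\downarrow0}\frac{T(v+w)-T(v)}{\sqrt w}=-\infty$$

for almost every $v$. At these $v$ the penalty $r|w|^{2/3}$ is not exact for any $r$.
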